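\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\bc}{\mathbf c}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\pfof}[1]{\bigskip\noindent{\em Proof of #1}\par\smallskip}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\begin{center}
{\Large\textbf{How many noise variables must be kept to explain a $K$--means partition?}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The blinding method of Fraiman, Justel and Svarc looks for the smallest set of variables that reproduces a given proportion of the cluster allocations. We study how small this set can be for the optimal $K$--means partition of $n$ observations, with $K$ fixed. Each observation consists of a fixed number of informative variables, with a positive, continuous and light--tailed density, and $q$ independent Gaussian noise variables. If $q=o(n)$, then with high probability every linear rule that reproduces all the allocations keeps $(1-o(1))q$ noise variables. If $q$ is at least of order $n$, then $o(n/\log(e+q/n))$ of them are not enough. When the population optimum is unique and nondegenerate and $q\le n^{1-\delta}$, the number of noise variables that can be blinded without changing any allocation has, up to rounding, the exact order
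$$q\left(\frac{q}{n\log n}\right)^{(K-1)/(K+1)}.$$
We also find the exact order when a proportion $\varepsilon\ge Cq/n$ of the allocations may change. Both orders hold for marginal means, and for conditional means computed from $r\gg q+\log n$ nearest neighbors.
\end{abstract}

\section{Introduction}

Once a data set has been split into clusters, it is natural to ask which variables are responsible for the split. Fraiman, Justel and Svarc (2006), FJS from now on, answer this question by {\em blinding}. The variables outside a set $I$ are replaced by their means or conditional means, and the fitted allocation rule is applied again. The {\em efficiency} of $I$ is the proportion of observations that stay in their cluster. Their consistency theorems concern the best set of a fixed size in a fixed dimension. In their simulations and data analyses the size is chosen from the data: they report the smallest set with efficiency 100\%, or with a lower one such as 95\% or 90\%. One would like to extend the theory to this procedure, and to many noise variables.

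Other results on variable selection for $K$--means have different targets. Boutsidis, Drineas and Mahoney (2009) and Cohen et al.\ (2015) approximate the within--cluster sum of squares. The latter show that $O(K/\varepsilon^2)$ rescaled variables give a factor $1+\varepsilon$ in any dimension. Fowlkes, Gnanadesikan and Kettenring (1988) and Witten and Tibshirani (2010) look for new clusters that depend on few variables. The works closest to ours study the effect of noise on the fitted partition. Silva-S\'anchez and Lederman (2025) and Lederman et al.\ (2026) show that, in high dimension, the pull of an observation on its own center can stop Lloyd's algorithm at almost any partition. Jha et al.\ (2026) point out that screening after clustering is miscalibrated, because the variables contribute to the labels against which they are tested. To our knowledge, the number of noise variables needed to reproduce the fitted allocations has not been determined.

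In this paper we determine it in the model with independent Gaussian noise that FJS use in their simulations. With 100\% efficiency the method is inconsistent there: for fixed $q$, with probability tending to one, it discards no noise variable at all. Refitting any linear rule on the retained variables does not help. When $q$ grows, discarding variables becomes {\em easier}. Under a regularity condition on the population optimum, it first becomes possible when $q$ is of order $(n\log n)^{(K-1)/(2K)}$, and we find the order of the number discarded up to $q=n^{1-\delta}$. Under the same condition, and for $q=o(n)$, the loss of efficiency that must be accepted to discard all the noise is of order $\sqrt{q/n}$.

Section 2 contains the model and the lower bounds for arbitrary linear rules. Section 3 gives the exact orders for the two blinding procedures. Section 4 has some final remarks, and the proofs are collected in the Appendix.

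\section{Noise variables that cannot be dropped}

\subsection{Model and objective functions}

Let $X=(S,N)\in\R^p$, with $p=s+q$. The vector $S\in\R^s$ contains the informative variables, and $N\sim\mathcal N(0,\sigma^2\mathrm{Id}_q)$ is independent of $S$. The law of $S$, the value $\sigma>0$ and the number of clusters $K\ge2$ are fixed, while $q=q_n\ge1$ may depend on $n$.

Given iid data $X_j=(S_j,N_j)$, $1\le j\le n$, let $\hat\pi=(A_1,\dots,A_K)$ be the partition with the smallest within--cluster sum of squares. It is a.s.\ unique, and we number its groups by their first elements. Its group sizes are $n_k$ and its centers are $\hat\bc=(\hat c_1,\dots,\hat c_K)$. We write $f_\bc(x)$ for the index of the center of $\bc$ nearest to $x$, and $f_n=f_{\hat\bc}$. Ties always go to the smallest index. Almost surely, $f_n(X_j)=k$ for all $j\in A_k$.

A {\em rule based on} $I\subset\{1,\dots,p\}$ is a measurable map $g:\R^p\to\{1,\dots,K\}$ that depends only on the coordinates in $I$. It is {\em linear} if it selects the largest of $K$ affine functions. Blinding by marginal means gives a linear rule. So does any weighted $K$--means fit on the variables in $I$. The errors of $g$ in the sample and on a new observation are
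$$
e_n(g)=\frac1n\#\{j:g(X_j)\ne f_n(X_j)\},\qquad e(g)=P\{x:g(x)\neq f_n(x)\},
$$
where $P$ is the law of $X$. Let $m(I)$ be the number of noise variables outside $I$, and put
$$\kappa=\frac{K-1}{K+1}.$$
We abbreviate ``with probability tending to one'' to w.h.p.

\subsection{Lower bounds. Assumptions and main results}

\begin{description}
\item{\em Assumption 1:} $S$ has a continuous density $\varphi$, and $0<\varphi(y)\le C_0e^{-|y|^2/C_0}$ for some $C_0$ and all $y\in\R^s$.
\end{description}
Every finite mixture of nondegenerate normal distributions satisfies it.

\begin{theorem}
{\rm\bfseries (Fewer variables than observations)} Suppose that Assumption 1 holds and $q=o(n)$. For each $\eta>0$ there is $C$ such that, for large $n$, the following hold with probability at least $1-\eta$, simultaneously for all sets $I$.

\noindent a) Every linear rule $g$ based on $I$ satisfies
$$m(I)\le Cq\left\{\frac nq\Big(e_n(g)+\frac qn\log\frac nq\Big)^2\right\}^{\kappa}.$$
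b) Every rule $g$ based on $I$ satisfies $m(I)\le Cq\,\{n\,e(g)^2/q\}^{\kappa}$.
\end{theorem}

Both $I$ and $g$ may be chosen after seeing the data. If $e_n(g)=0$, part a) gives $m(I)=o(q)$. If moreover $q$ is fixed, it gives $m(I)=0$.

\begin{theorem}
{\rm\bfseries (Many variables)} Suppose that Assumption 1 holds and $\liminf q/n>0$.

\noindent a) Let $\varepsilon_n\to0$ and $1\le d_n=o\big(n/\log(e+q/n)\big)$. Then w.h.p.\ every linear rule $g$ based on $S$ and $d_n$ noise variables has $e_n(g)>\varepsilon_n$.

\noindent b) If $q/n\to\infty$ and $\varepsilon>0$ is fixed, then w.h.p.\ there is a linear rule $g$ with $e_n(g)\le\varepsilon$ based on at most $K\lceil 20Kn/(\varepsilon\log(q/n))\rceil$ variables, all of them noise.
\end{theorem}

Part b) shows that $n/\log(q/n)$ is the right scale in part a) when $q/n\to\infty$.

\subsection{The simulated example of FJS revisited}

Case I of the simulation study of FJS is a normal mixture with $s=2$, $q=1$ and $K=3$. For $n=100$ and three noise levels, they obtain 100\% efficiency with two variables in proportions $0.997$, $0.926$ and $0.736$ of the replications. Theorem 1 applies to these three distributions. For the optimal $K$--means partition, the probability that their procedure discards the noise variable at 100\% efficiency tends to zero as $n\to\infty$. The reported success at this level is therefore a finite sample effect. This does not contradict their theorem, where the size of the set is given.

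\section{The exact order for the blinding procedures}

\subsection{Empirical objective function}

Let $D$ be a set of noise variables and $I=D^c$. Fix $r=r_n\le n$. Following FJS, the vector $X_j^*$ agrees with $X_j$ on $I$. On $D$ it is the average of the $r$ observations nearest to $X_j$ in the coordinates $I$. This is their conditional mean proposal, and $r=n$ gives their marginal mean proposal. Define
$$
h_n(I)=\frac1n\#\{j:f_n(X_j^*)=f_n(X_j)\},\qquad
M_n(\varepsilon)=\max\{\#D:h_n(D^c)\ge1-\varepsilon\}.
$$
Thus $M_n(\varepsilon)$ is the largest number of noise variables that an exhaustive search can blind, keeping $S$, at efficiency $1-\varepsilon$.

\subsection{Sharp bounds. Assumptions and main result}

\begin{description}
\item{\em Assumption 2:} In the model with $q=K$, the function $W(\bc)=E\min_k|X-c_k|^2$ has a unique minimizer $\bc^*$ up to relabeling, and $W(\bc)-W(\bc^*)\ge\gamma_0|\bc-\bc^*|^2$ near $\bc^*$, for some $\gamma_0>0$.
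\item{\em Assumption 3:} $(q+\log n)/r\to0$. For marginal means this says $q=o(n)$.
\end{description}

Assumption 2 concerns one fixed distribution. It follows from the uniqueness and positive definite Hessian required in the central limit theorem of Pollard (1982). It holds for every mixture of $K$ nondegenerate normals with distinct means, once $\sigma$ and the standard deviations of the components are multiplied by a small enough common factor (see the end of the Appendix).

\begin{theorem}
{\rm\bfseries (Exact order)} Suppose that Assumptions 1, 2 and 3 hold, and let $\eta,\delta>0$. There are $a,C>0$ such that, for large $n$, each of the following holds with probability at least $1-\eta$.

\noindent a) If $\varepsilon=\varepsilon_n\ge Cq/n$, then
$$
\min\{q,\lfloor a\,m_\varepsilon\rfloor\}\le M_n(\varepsilon)\le C\,m_\varepsilon,
\qquad m_\varepsilon=q\Big(\frac{n\varepsilon^2}{q}\Big)^{\kappa}.
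$$
b) If $q\le n^{1-\delta}$, then
$$
\lfloor a\,m_*\rfloor\le M_n(0)\le C\,m_*,
\qquad m_*=q\Big(\frac{q}{n\log n}\Big)^{\kappa}.
$$
\end{theorem}

Two thresholds follow. By a) and the monotonicity of $M_n$, the probability that all the noise can be blinded tends to one if $\varepsilon_n\sqrt{n/q}\to\infty$, and to zero if $\varepsilon_n\sqrt{n/q}\to0$. In the range of b), $M_n(0)=0$ w.h.p.\ if $q\ll(n\log n)^{(K-1)/(2K)}$, and $M_n(0)\to\infty$ in probability if $q\gg(n\log n)^{(K-1)/(2K)}$.

The exponents have a simple explanation. In each noise coordinate the $K$ centers differ by a vector with $K-1$ degrees of freedom and size $n^{-1/2}$. Blinding the $m$ coordinates where this vector is smallest perturbs the comparisons between centers by about $(q/n)^{1/2}(m/q)^{1/(2\kappa)}$. Equating this to $\varepsilon$ gives a). For $\varepsilon=0$, the pull of each observation on its own center leaves an empty band of width of order $q/n$ around the cluster boundaries. The largest perturbation in the sample, which is about $\sqrt{\log n}$ times the typical one, must fit in this band. This gives b). Most of the work consists in showing that none of the $2^q$ sets does better, although the partition depends on all the noise.

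\section{Final Remarks}

In this model the consistency of blinding cannot be extended to the smallest set with 100\% efficiency. The obstacle is that the fitted partition really does depend on the noise. Under the assumptions of Theorem 3, a user who wants to remove the noise has to tolerate on the order of $\sqrt{nq}$ changed allocations.

Our results concern the global minimizer of the $K$--means criterion, and not arbitrary outputs of Lloyd's algorithm. We have not identified the constants. For $q\le n^{1-\delta}$ and $0<\varepsilon<Cq/n$, Theorem 3 determines $M_n(\varepsilon)$ only up to rounding and a factor $(\log n)^\kappa$. The exact order of $M_n(0)$ for $q=n^{1-o(1)}$ remains open.

\section*{Appendix}

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They may depend on $K$, $\sigma$, $\varphi$, $\eta$ and $\delta$, but not on $n$, $q$ or $\varepsilon$. It is enough to bound the exceptional probabilities by a fixed multiple of $\eta$. We write $P_n$ for the empirical measure, and $\Pi_D$, $\Pi_V$ for the orthogonal projections on a set of coordinates $D$ and on a subspace $V$. Put
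$$
\Delta_{kl}(x)=|x-c_l|^2-|x-c_k|^2=2\ip{x}{c_k-c_l}+|c_l|^2-|c_k|^2,
\qquad \tau_D(\bc)=\max_{k,l}|\Pi_D(c_k-c_l)|.
$$
When the centers are not specified they are $\hat\bc$. Besides Gaussian concentration, we use the following known results.

\begin{description}
\item{(F1)} $\Pr(\chi^2_\nu>\nu+2\sqrt{\nu x}+2x)\le e^{-x}$ (Laurent and Massart, 2000). Also, by Chernoff's bound, $\Pr(\chi^2_\nu\le\nu x)\le(ex)^{\nu/2}$.
\item{(F2)} If a class of sets has at most $\mathcal S$ traces on any $2n$ points, then with probability at least $1-1/n$ all its members satisfy $P(T)\le2P_n(T)+C\log(n\mathcal S)/n$ (see Boucheron, Bousquet and Lugosi, 2005, Section 5). By Sauer's lemma, half--spaces of $\R^p$ have at most $(en/(p+1))^{p+1}$ traces on $n>p$ points.
\item{(F3)} If $\psi:\R^K\to\R$ is 1--Lipschitz, $u$ ranges over a class of $\R^K$--valued maps, and the $\epsilon$'s are independent random signs, then $E\sup_u\sum_j\epsilon_j\psi(u(x_j))\le\sqrt2E\sup_u\sum_{j,k}\epsilon_{jk}u_k(x_j)$ (Maurer, 2016).
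\item{(F4)} A sum of $\nu$ independent vectors of $\R^p$ with densities bounded by $M$ has density bounded by $(e/\nu)^{p/2}M$ (Bobkov and Chistyakov, 2014).
\item{(F5)} With probability at least $1-2e^{-x^2/2}$, the singular values of a $\nu\times q$ standard Gaussian matrix, $\nu\le q$, are within $\sqrt\nu+x$ of $\sqrt q$ (Davidson and Szarek, 2001).
\end{description}

\subsection*{Three preliminary lemmas}

Under Assumption 2, uniqueness and rotation invariance force the noise coordinates of $\bc^*$ to vanish. We may therefore regard $\bc^*$ as a set of centers for any $q$. Let $\mathrm{dist}(\bc,\bc^*)$ be the Euclidean distance minimized over relabelings.

\begin{lemma}\label{loc}
Under Assumption 1, with $q=o(n)$, there are $\beta,b,B>0$ such that w.h.p.\ all $n_k\ge\beta n$ and $\hat\bc$ belongs to
$$\mathcal C=\{\bc:\ |c_k|\le B,\ |c_k-c_l|\ge b\mbox{ for all }k\ne l\}.$$
If Assumption 2 also holds, then $\mathrm{dist}(\hat\bc,\bc^*)=O_P(\sqrt{p/n})$.
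\end{lemma}

\pf Let $\Psi(\bc)$ and $\Psi_n(\bc)$ be the integrals of $\max_k(2\ip x{c_k}-|c_k|^2)$ under $P$ and $P_n$. Let $v_k$ and $v_{n,k}$ be their maxima over $k\le K$ centers. Then $v_{n,k}$ is the maximum of $\sum_iQ(A_i)$ over partitions into $k$ groups, where $Q(A)=|\sum_{j\in A}X_j|^2/(n\,\#A)$. Symmetrization, (F3) and $E|\sum_j\epsilon_jX_j|\le C\sqrt{np}$ give, for fixed $\bc'$,
\begin{equation}\label{ep}
E\sup_{|\bc-\bc'|\le t}|(\Psi_n-\Psi)(\bc)-(\Psi_n-\Psi)(\bc')|\le Ct(1+t+|\bc'|)\sqrt{p/n}.
\end{equation}
The contribution of $S$ to $Q(A)$ is at most $(\#A/n)^{1/2}(P_n|S|^4)^{1/2}$. That of $N$ has law $\sigma^2\chi_q^2/n$. By (F1) with $x=\#A\log(en/\#A)+2\log n$ and a union bound, w.h.p.
\begin{equation}\label{small}
Q(A)\le C\big(\sqrt{\#A/n}+q/n\big)\quad\mbox{for all }A\neq\emptyset.
\end{equation}

We claim that
\begin{equation}\label{val}
v_{n,k}=v_k+o_P(1),\qquad k\le K.
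\end{equation}
By rotation invariance, the population problem depends on $q$ only through $\min(q,K)$. Its optimal centers are thus bounded, and evaluating $\Psi_n$ at them gives the lower bound. For the upper bound, take an optimal sample partition and let $\beta_n=(p/n)^{1/4}$. By (\ref{small}), the largest group has a bounded center, and the groups with at least $\beta_nn$ elements have centers of norm at most $C\beta_n^{-1/2}$. Assign each remaining group $A$ to the center of the largest one. The loss is at most $Q(A)+C\sqrt{\beta_nQ(A)}+C\beta_n=o(1)$. Now (\ref{ep}), with $\bc'=0$ and $t=C\beta_n^{-1/2}$, proves (\ref{val}).

Since $P$ has infinite support, $v_K-v_{K-1}\ge2b^2$ for some $b>0$ independent of $q$. Merging $A_k$ and $A_l$ loses at most $(n_k/n)|\hat c_k-\hat c_l|^2$, so w.h.p.\ this quantity is at least $b^2$ for all $k\ne l$. Hence the centers are separated. Taking for $A_l$ the largest group gives $b^2\le2Q(A_k)+Cn_k/n$. Then (\ref{small}) yields first $n_k\ge\beta n$ and next $|\hat c_k|\le B$.

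Under Assumption 2, compactness gives $\Psi(\bc^*)-\Psi(\bc)\ge\gamma\,\mathrm{dist}(\bc,\bc^*)^2$ on $\mathcal C$ when $q=K$. This extends to every $q$ by mapping the span of the noise parts of the centers isometrically into $\R^K$. As $\Psi_n(\hat\bc)\ge\Psi_n(\bc^*)$, inequality (\ref{ep}) and Markov's inequality give
$$\Pr\big(\hat\bc\in\mathcal C,\ t/2<\mathrm{dist}(\hat\bc,\bc^*)\le t\big)\le Ct^{-1}\sqrt{p/n}.$$
Summing over dyadic values of $t$ concludes the proof. \fin

\medskip
The next lemma says that no large set of noise variables has nearly equal cluster means. The dependence between the partition and the noise is handled by clustering without those variables.

\begin{lemma}\label{chi}
With probability at least $1-\eta$, every set $D$ of noise variables satisfies $\#D\le Cq(n\tau_D^2/q)^\kappa$.
\end{lemma}

\pf Let $\mathrm{BSS}_D(\pi)$ be the between--group sum of squares of a partition $\pi$ in the coordinates $D$. Let $\pi'$ maximize $\mathrm{BSS}_{D^c}$ among partitions into $K$ nonempty groups. Since $\hat\pi$ maximizes $\mathrm{BSS}_D+\mathrm{BSS}_{D^c}$,
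$$n\tau_D^2\ge \mathrm{BSS}_D(\hat\pi)\ge \mathrm{BSS}_D(\pi').$$
The partition $\pi'$ is independent of the variables in $D$. Hence the last term has law $\sigma^2\chi^2_{(K-1)m}$, where $m=\#D$. Apply the second bound in (F1) with $x=x_0(m/q)^{2/(K-1)}$. The sum of the resulting probabilities over all nonempty $D$ is at most
$$\sum_{m\ge1}\Big(\frac{eq}m\Big)^m(ex_0)^{(K-1)m/2}\Big(\frac mq\Big)^m\le\eta$$
for small $x_0$. Outside these events, $n\tau_D^2\ge\gamma m(m/q)^{2/(K-1)}=\gamma q(m/q)^{1/\kappa}$. \fin

\medskip
For a nonempty proper subset $L$ of $\{1,\dots,K\}$, let $F_L=\max_{k\in L}\min_{l\notin L}\Delta_{kl}$. Then $F_L(x)>0$ implies $f_\bc(x)\in L$, and $F_L(x)<0$ implies $f_\bc(x)\notin L$. If $u$ is a unit vector and $\tau=\max_{k,l}\ip{c_k-c_l}u>0$, cutting the ordered values $\ip{c_k}u$ at their largest gap gives a set $L$ with
\begin{equation}\label{gap}
\ip{c_k-c_l}u\ge\tau/K\quad\mbox{for all }k\in L,\ l\notin L.
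\end{equation}

\begin{lemma}\label{geo}
Suppose that Assumption 1 holds and $\bc\in\mathcal C$.

\noindent a) Let $U$ be a subspace of dimension at most $s+K+1$ that contains $\R^s\times\{0\}$ and the centers. For all $L$ and $0<t\le2B$,
$$P\{x:0<F_L(x)\le t,\ |\Pi_Ux|\le B+b\}\ge\gamma t.$$
b) If a rule $g$ is constant on the lines parallel to a unit vector $u$, then $P(g\ne f_\bc)\ge\gamma\max_{k,l}\ip{c_k-c_l}u$.
\end{lemma}

\pf The vectors $\Pi_UX$ and $X-\Pi_UX$ are independent. On a centered ball of fixed radius, the density of $\Pi_UX$ is bounded below uniformly in $U$ and $q$. The function $F_L$ depends only on $\Pi_Ux$ and is $4B$--Lipschitz.

a) Take $k\in L$, $l\notin L$, and $y\in U$ orthogonal to $c_k-c_l$ with $|y|\le b/4$. Then $F_L(c_k+y)\ge b^2/2$ and $F_L(c_l+y)\le-b^2/2$. The segment between these points meets $\{0<F_L\le t\}$ in length at least $\min(t,b^2/2)/(4B)$. Integrating over $y$, the set $\Omega_t=\{x\in U:0<F_L(x)\le t,\ |x|\le B+b\}$ has volume at least $\gamma t$ in $U$.

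b) Let $U$ be spanned by $\R^s\times\{0\}$, the centers and $u$. Take $\tau$ and $L$ as in (\ref{gap}), so that $F_L$ increases at rate at least $2\tau/K$ in the direction $u$. For $x\in\Omega_\tau$ we have $F_L(x+zu)>0$ if $0<z<1$, and $F_L(x+zu)<0$ if $-K-1<z<-K$. Fix the component orthogonal to $U$. On each line parallel to $u$ that meets $\Omega_\tau$, the rule $g$ then differs from $f_\bc$ on a unit segment within distance $B+b+K+1$ of the origin. These lines have measure at least $\gamma\tau$, because $\Omega_\tau$ is bounded and has volume at least $\gamma\tau$. \fin

\subsection*{Lower bounds for general rules}

\pfof{Theorem 1}
Let $D$ be the set of noise variables outside $I$. Apply Lemmas \ref{loc} and \ref{geo}b, with $u$ the direction of the longest vector $\Pi_D(\hat c_k-\hat c_l)$. We get, w.h.p., $\tau_D\le Ce(g)$ for all $I$ and all rules $g$ based on $I$. Lemma \ref{chi} now gives b).

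The set where two linear rules disagree is a fixed Boolean combination of $K(K-1)$ half--spaces. By (F2) and $p\le(s+1)q$, w.h.p.\ all linear rules satisfy $e(g)\le2e_n(g)+C(q/n)\log(n/q)$. This gives a). \fin

\pfof{Theorem 2}
We rescale so that $\sigma=1$.

a) For a partition $\pi$ into $K$ nonempty groups, let $\Gamma_I(\pi)=\sum_{A\in\pi}|\sum_{j\in A}\Pi_IX_j|^2/\#A$. The partition $\hat\pi$ maximizes $\Gamma=\Gamma_I+\Gamma_{I^c}$. Let $v$ be the value of $v_K$ in the model with $K$ noise variables, which is its largest value over all $q$. We show that partitions close to a sparse linear rule are not optimal.

Let $I$ consist of $S$ and $d_n$ noise variables. There are $e^{o(n)}$ such sets. For one of them, (\ref{val}) gives $\max_\pi\Gamma_I\le n(v+o_P(1))$. Given $S_1,\dots,S_n$, the variable $(\max_\pi\Gamma_I)^{1/2}$ is a 1--Lipschitz function of the noise, and its law does not depend on $I$. By Gaussian concentration the same bound holds for all $I$ simultaneously.

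Given the variables in $I$, Sauer's lemma shows that only $e^{o(n)}$ partitions differ from a linear rule based on $I$ in at most $\varepsilon_nn$ observations. For each of them, $\Gamma_{I^c}$ has conditional law $\chi^2_{K(q-d_n)}$. By (F1) and $n=O(q)$, all these partitions, for all $I$, satisfy
\begin{equation}\label{sparse}
\Gamma(\pi)\le nv+Kq+o_P(\sqrt{nq}).
\end{equation}

We now construct a better partition. Let $I_0$ consist of $S$ and the first $K$ noise variables. Allocate the sample with population optimal centers for $I_0$, and condition on the variables in $I_0$. Fix a small $t>0$. By Lemma \ref{geo}a for these centers, w.h.p.\ there are $l\ne1$ and a set $J$ of $2\lfloor tn\rfloor$ observations of group 1 with $\Delta_{1l}\le Ct$. After moving any half of $J$ to group $l$ we still have $\Gamma_{I_0}\ge n(v-Ct^2-o_P(1))$. The new sizes $n_1',n_l'$ are at least $\gamma n$.

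Consider the other $q-K$ coordinates. Let $R_1,R_l$ be the sums of the noise vectors of the two groups, excluding $J$. Put $w=R_1/n_1'-R_l/n_l'$, so that $|w|\ge\gamma\sqrt{q/n}$ w.h.p. The components $\xi_j$ along $w$ of the noise vectors indexed by $J$ are independent standard normals. They are independent of the orthogonal components and of the vectors outside $J$. We move the half of $J$ with the smallest $\xi_j$.

If a fixed half were moved instead, $\Gamma_{I_0^c}$ would have law $\chi^2_{K(q-K)}$. Our choice is equivalent in law to moving that fixed half after sorting the $\xi_j$, with the orthogonal components left in place. Let $Y_i$ and $Y_i'$ be the sums of the $\xi_j$ in group $i$ with and without sorting. Since $Y_1+Y_l=Y_1'+Y_l'$, sorting increases $\Gamma_{I_0^c}$ by
$$
2(Y_1-Y_1')|w|+\sum_{i\in\{1,l\}}\frac{Y_i^2-Y_i'^2}{n_i'}\ \ge\ \gamma t\sqrt{nq}-O_P(1).
$$
Therefore $\Gamma(\hat\pi)\ge nv+Kq+\gamma t\sqrt{nq}-Ct^2n-o_P(\sqrt{nq})$, where $\gamma$ and $C$ do not depend on $t$. For small $t$, w.h.p.\ this exceeds (\ref{sparse}).

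b) Let $\lambda^2=\log(q/n)$ and $d=\lceil20Kn/(\varepsilon\lambda^2)\rceil$, so $d\le n$ for large $n$. Fix a nonempty $A\subset\{1,\dots,n\}$. Call a noise variable good if its sum over $A$ is at least $\lambda\sqrt{\#A}$. The number of good variables is binomial with mean at least $\gamma n\sqrt{q/n}/\lambda\gg n$. So it is at least $d$, except with probability $e^{-n}$.

As a vector of $\R^n$, the sum of the first $d$ good variables is $\mu_A\mathbf 1_A+\sqrt d\,\xi$, where $\mu_A\ge d\lambda/\sqrt n$ and $\xi$ is standard normal in $\mathbf 1_A^\perp$. By (F1), $|\xi|^2\le5n$ except with probability $e^{-n}$. Thus w.h.p.\ both properties hold for all $A$. The sum divided by $\mu_A$ then differs from $\mathbf 1_A$ by $1/2$ or more in at most $20n^2/(d\lambda^2)\le\varepsilon n/K$ observations. Take the rule that selects the largest of these normalized sums for $A_1,\dots,A_K$. \fin

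\subsection*{The exact order}

From now on Assumptions 1, 2 and 3 hold. By Lemma \ref{loc} we can fix $H$ so that the event
$$
\mathcal E=\{\hat\bc\in\Theta,\ \min_kn_k\ge\beta n\},\qquad
\Theta=\{\bc\in\mathcal C:\mathrm{dist}(\bc,\bc^*)\le H\sqrt{p/n}\},
$$
has probability at least $1-\eta$ for large $n$. Let $w_{kl}\in\R^q$ be the noise part of $\hat c_k-\hat c_l$. On $\mathcal E$ we have $|w_{kl}|\le C\sqrt{q/n}$.

Let $z_j=\Pi_DX_j^*$ be the imputed values. The neighbors are chosen independently of the variables in $D$, so $|z_j|^2$ has law $\sigma^2\chi^2_{\#D}/r$. By (F1) with $x=q+2\log n$, there is a sequence $\zeta_n\to0$ such that w.h.p.
\begin{equation}\label{imp}
|z_j|\le\zeta_n\quad\mbox{for all $j$ and all }D.
\end{equation}

The bound (F2) loses a logarithm. To avoid it we count the partitions that agree with their own centers, a first moment argument in the spirit of the Kac--Rice formula.

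\begin{lemma}\label{count}
Let $T(\bc)\subset\R^p$, $\bc\in\Theta$, be a jointly measurable family of sets, and let $t\ge0$. For large $n$, the probability that $\mathcal E$ occurs and
$$\tfrac12P(T(\hat\bc))-t/n\le P_n(T(\hat\bc))\le2P(T(\hat\bc))+t/n$$
fails is at most $C^p(e^{-t}+e^{-n})$, uniformly in the family.
\end{lemma}

\pf Give each point $x$ the color $(f_\bc(x),\mathbf 1_{T(\bc)}(x))$, and let $\omega_\bc(\cdot)$ be the probabilities of the $2K$ colors. A sequence of colors $y=(y_1,\dots,y_n)$ defines a partition through its first components. We consider only those $y$ whose group sizes $n_k$ are all at least $\beta n$. Call $(y,\bc)$ {\em bad} if the number of ones among the second components is outside $[\mu/2-t,2\mu+t]$, where $\mu=nP(T(\bc))$.

If the event in the statement occurs, there is a $y$ with the following property: the centers $\bc$ of its groups lie in $\Theta$, the pair $(y,\bc)$ is bad, and each $X_j$ has color $y_j$ for $\bc$. For fixed $y$, make the linear change of variables that replaces one observation of each group by the group center. The probability of the property becomes
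\begin{equation}\label{kr}
\int_\Theta\mathbf 1_{\{(y,\bc)\ \rm bad\}}\prod_{j=1}^n\omega_\bc(y_j)\prod_{k=1}^K\rho_{k,y,\bc}(c_k)\,d\bc .
\end{equation}
Here $\rho_{k,y,\bc}$ is the density of the average over group $k$ of independent vectors, the $j$-th of which has law $P$ conditioned on the color $y_j$. It is a rescaled convolution of bounded densities, hence continuous. The integrand is zero if some $\omega_\bc(y_j)=0$.

Let $y^{(k)}$ be the more frequent color in group $k$. It occurs at least $\beta n/2$ times. The density of $P$ is at most $C^p$, so (F4) gives
$$\rho_{k,y,\bc}\le n^p\Big(\frac{2e}{\beta n}\Big)^{p/2}\frac{C^p}{\omega_\bc(y^{(k)})}\le\frac{(Cn)^{p/2}}{\omega_\bc(y^{(k)})}.$$
The set $\Theta$ lies in $K!$ balls of $\R^{Kp}$ of radius $H\sqrt{p/n}$, so its volume is at most $(C/n)^{Kp/2}$. The powers of $n$ cancel, and the sum of (\ref{kr}) over $y$ is at most
$$C^p\sup_{\bc\in\Theta}\ \sum_{y:\,(y,\bc)\ \rm bad}\ \frac{\prod_j\omega_\bc(y_j)}{\prod_k\omega_\bc(y^{(k)})}.$$
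The terms with some $\omega_\bc(y^{(k)})<\omega_0$ add up to at most $(2K)^n\omega_0^{\beta n/2-1}\le e^{-n}$, if $\omega_0$ is a small constant. The others add up to at most $\omega_0^{-K}$ times the probability that a binomial variable $Z$ with mean $\mu$ is outside $[\mu/2-t,2\mu+t]$. Markov's inequality for $e^{Z}$ and $e^{-Z}$ bounds this probability by $2e^{-t}$. \fin

\medskip
Let $V$ be the span of the vectors $w_{kl}$. Rotating the noise does not change $\hat\pi$. So, for $q\ge K$, the space $V$ is uniformly distributed among the subspaces of $\R^q$ of dimension $K-1$. The next lemma provides the variables that we will blind.

\begin{lemma}\label{coord}
There is $\rho_0\in(0,1/K)$ with the following property. If $1\le m\le\rho_0q$, there is a number $0<\alpha\le C(m/q)^{1/\kappa}$ such that, with probability at least $1-\eta$, some set $D$ with $\#D\ge m$ satisfies
$$|\Pi_V\Pi_Dw-\alpha w|\le\alpha|w|/\sqrt m\quad\mbox{for all }w\in V.$$
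In particular, $|\Pi_Dw|^2\le2\alpha|w|^2$ on $V$.
\end{lemma}

\pf Represent $V$ as the column space of a $q\times(K-1)$ standard Gaussian matrix $G$ with rows $g_i$. For a large constant $\Lambda$, choose $\rho$ with $\Pr(|g_1|\le\rho)=\Lambda m/q$. If $\rho_0$ is small then $\rho\le1$. Put $D=\{i:|g_i|\le\rho\}$ and $\alpha=E(g_{11}^2\mathbf 1_{\{|g_1|\le\rho\}})$. Up to factors depending only on $K$, we have $\rho^{K-1}\asymp\Lambda m/q$ and $\alpha\asymp\rho^2\Lambda m/q$. This gives the bound on $\alpha$.

Write $G^\top G=q(\mathrm{Id}+E_1)$ and $G^\top\Pi_DG=q\alpha(\mathrm{Id}+E_2)$. Both $E_i$ are centered sums of independent matrices. Their expected squared Frobenius norms are at most $C_K/(\Lambda m)$, with $C_K$ depending only on $K$. For large $\Lambda$, Chebyshev's inequality gives $\#D\ge m$ and $\|E_1\|,\|E_2\|\le1/(4\sqrt m)$ with probability at least $1-\eta$. For $w=Gx$,
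$$\Pi_V\Pi_Dw-\alpha w=\alpha\,G(\mathrm{Id}+E_1)^{-1}(E_2-E_1)x.$$
The norm of this vector is at most $\alpha\sqrt{5/3}\,(4/3)\,|w|/(2\sqrt m)\le\alpha|w|/\sqrt m$. The last assertion follows from $|\Pi_Dw|^2=\ip w{\Pi_V\Pi_Dw}$. \fin

\pfof{Theorem 3a}
For $\bc\in\Theta$ and a set $D$ of noise variables, let
\begin{align*}
T_D(\bc)&=\{x:f_\bc(x)\ne f_\bc(x-\Pi_Dx)\},\\
T_D'(\bc)&=\{x:|\Delta_{kl}(x-\Pi_Dx)|\le2\zeta_n\tau_D(\bc)\mbox{ for some }k\ne l\}.
\end{align*}
Under (\ref{imp}), imputing $z_j$ or zero gives the same allocation unless $X_j\in T_D'(\hat\bc)$. Hence $|1-h_n(D^c)-P_n(T_D(\hat\bc))|\le P_n(T_D'(\hat\bc))$.

For large $n$, the informative parts of the centers of any $\bc\in\Theta$ are $b/2$ apart. By Assumption 1, given $N$, both $\Delta_{kl}(X)$ and $\Delta_{kl}(X-\Pi_DX)$ have densities bounded by $C$. A point of $T_D(\bc)$ satisfies $|\Delta_{kl}(x)|\le2|\ip{x}{\Pi_D(c_k-c_l)}|$ for some $k\neq l$. Together with Lemma \ref{geo}b, this gives
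$$\gamma\tau_D(\bc)\le P(T_D(\bc))\le C\tau_D(\bc),\qquad P(T_D'(\bc))\le C\zeta_n\tau_D(\bc).$$
Apply Lemma \ref{count} to these $2^{q+1}$ families, with $t$ a large multiple of $q$. With probability at least $1-3\eta$,
\begin{equation}\label{eff}
\gamma\tau_D-Cq/n\le1-h_n(D^c)\le C\tau_D+Cq/n\quad\mbox{for all }D.
\end{equation}

If $\varepsilon\ge q/n$ and $h_n(D^c)\ge1-\varepsilon$, then $\tau_D\le C\varepsilon$. Lemma \ref{chi} gives the upper bound.

For the lower bound we may suppose that $m=\lfloor am_\varepsilon\rfloor\ge1$. If $m\le\rho_0q$, take $D$ from Lemma \ref{coord}. Otherwise let $D$ contain all the noise variables. In both cases, on $\mathcal E$,
$$\tau_D\le C(m/q)^{1/(2\kappa)}\sqrt{q/n}\le Ca^{1/(2\kappa)}\varepsilon,$$
with $C$ independent of $a$. By (\ref{eff}), $h_n(D^c)\ge1-\varepsilon$ if $a$ is small and $\varepsilon n/q$ is large. \fin

\pfof{Theorem 3b}
{\em Step 1: a rotation that preserves the partition.} Suppose that $q\ge K$. Given the sample, let $O$ be uniformly distributed among the orthogonal maps of $\R^q$ that fix $V$ pointwise. Put $\tilde X_j=(S_j,ON_j)$. The rotated sample has the same partition, the same vectors $w_{kl}$ and the same values $\Delta_{kl}(X_j)$ as the original one.

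It also has the same law. To see this, fix a partition $\pi$ and let $V_\pi$ be the span of the differences between its noise centers. Split the $n\times q$ noise matrix into its between--group part, whose rows span $V_\pi$, and the remainder. The remainder is independent of the first part and of the $S_j$, and its law is rotation invariant. So a uniform rotation that fixes $V_\pi$ preserves the law of the sample. It also preserves the event $\{\hat\pi=\pi\}$. Summing over $\pi$ proves the claim.

Let $v=\Pi_Dw_{kl}$, and let $\perp$ denote the component orthogonal to $V$. After blinding $D$ in the rotated sample, the value of $\Delta_{kl}$ for the $j$-th observation is
\begin{equation}\label{rot}
\Delta_{kl}(X_j)-2\ip{N_j}{\Pi_Vv}-2|v^\perp|\ip{N_j^\perp}{\theta}+2\ip{\tilde z_j}v.
\end{equation}
Given the original sample, $\theta=O^\top v^\perp/|v^\perp|$ is uniform on the unit sphere of $V^\perp$. The term containing it is absent if $v^\perp=0$. The imputed values $\tilde z_j$ satisfy (\ref{imp}) w.h.p.

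\medskip
{\em Step 2: the lower bound.} Let $a\le1$. We may suppose that $m=\lfloor am_*\rfloor\ge1$. Then $q\ge n^{1/4}$, because $\kappa/(1+\kappa)\ge1/4$. So w.h.p.\ $\sigma^2q/2\le|N_j|^2\le2\sigma^2q$ and $|S_j|\le C\sqrt{\log n}$ for all $j$. We work on these events and on $\mathcal E$.

Let $j\in A_k$ and $l\ne k$. Moving $X_j$ to $A_l$ does not reduce the sum of squares, which is the condition of Hartigan (1975):
$$\frac{n_k}{n_k-1}|X_j-\hat c_k|^2\le\frac{n_l}{n_l+1}|X_j-\hat c_l|^2.$$
Telgarsky and Vattani (2010) observed that this condition keeps the data away from the boundaries. Here it gives
\begin{equation}\label{band}
\Delta_{kl}(X_j)\ge\frac{|X_j-\hat c_k|^2}n\ge\frac{\sigma^2q}{4n}.
\end{equation}

Take $D$ and $\alpha$ from Lemma \ref{coord}, with $D$ a function of $V$. Then $\alpha\le Ca^{1/\kappa}q/(n\log n)$. Write $w=w_{kl}$. The definition of $\Delta_{kl}$ gives $2\ip{N_j}w\le\Delta_{kl}(X_j)+C\sqrt{\log n}$. Hence
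$$
2\ip{N_j}{\Pi_Vv}\le2\alpha\ip{N_j}w+\frac{2\alpha|N_j||w|}{\sqrt m}
\le\alpha\Big(\Delta_{kl}(X_j)+C\sqrt{\log n}+\frac{Cq}{\sqrt{nm}}\Big).
$$
We have $q^2/(nm)\le(2/a)(q/n)^{1-\kappa}(\log n)^\kappa\to0$. By (\ref{band}), the right side is at most $\Delta_{kl}(X_j)/4$ for large $n$.

By concentration on the sphere, w.h.p.\ $|\ip{N_j^\perp}\theta|\le C\sqrt{\log n}$ for all $j,k,l$. The last two terms of (\ref{rot}) are then bounded in absolute value by
$$C|v|\sqrt{\log n}\le C\sqrt{\alpha(q/n)\log n}\le Ca^{1/(2\kappa)}q/n.$$
For small $a$, their sum is also at most $\Delta_{kl}(X_j)/4$ in absolute value. So (\ref{rot}) is positive for all $j\in A_k$ and $l\ne k$, and no allocation changes in the rotated sample. By Step 1, $M_n(0)\ge m$ with the required probability.

\medskip
{\em Step 3: the upper bound.} By (\ref{eff}) and Lemma \ref{chi}, outside an event of probability $4\eta$, every $D$ with $h_n(D^c)=1$ has $\#D\le m_1:=Cq(q/n)^\kappa$. If $m_1<1$ there is nothing more to prove. Otherwise $q\ge\gamma n^{1/4}$ and $1\le m_1\le Cqn^{-\delta\kappa}$. We show that, for a large constant $\Lambda$, every $D$ with
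\begin{equation}\label{cand}
\#D\le m_1,\qquad\tau_D\ge\frac{\Lambda q}{n\sqrt{\log n}}
\end{equation}
changes some allocation in the rotated sample, except with probability $3\eta$. By Step 1 the same is then true for the original sample. Lemma \ref{chi} bounds the size of the remaining sets with $h_n(D^c)=1$ by $Cm_*$.

Let $\nu=\lfloor q/\log^2n\rfloor$. With probability at least $1-2\eta$, the original sample has the following three properties.
\begin{enumerate}
\item[(i)] For each $L$, at least $q$ observations satisfy $0<F_L(X_j)\le C_1q/n$ and $|\Pi_VN_j|\le B+b$. For large $C_1$ this follows from Lemmas \ref{geo}a and \ref{count}, with $U$ spanned by $\R^s\times\{0\}$ and the centers.
\item[(ii)] For each set $J$ of $\nu$ observations, the matrix with rows $N_j$, $j\in J$, has all its singular values equal to $\sigma\sqrt q(1+o(1))$, uniformly in $J$. This follows from (F5) with $x=2\sqrt{\nu\log n}$ and a union bound.
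\item[(iii)] $\|\Pi_V\Pi_D\|\le1/2$ whenever $\#D\le m_1$. Indeed, $V$ is uniform, so w.h.p.\ all diagonal entries of $\Pi_V$ are at most $C(\log q)/q$, and $m_1(\log q)/q\to0$.
\end{enumerate}

Condition on such a sample and fix $D$ satisfying (\ref{cand}). Apply (\ref{gap}) in the direction of the longest $\Pi_Dw_{kl}$. It gives $L$ such that $|\Pi_Dw_{kl}|\ge\tau_D/K$ for all $k\in L$, $l\notin L$. By (i) and the pigeonhole principle, there are one such pair $(k,l)$ and a set $J\subset A_k$ of size $\nu$ on which $\Delta_{kl}(X_j)\le C_1q/n$ and $|\Pi_VN_j|\le B+b$. By (iii), $|v^\perp|\ge|v|/2$. If no allocation changes and $|\tilde z_j|\le1$ for all $j$, then (\ref{rot}) is nonnegative on $J$, and so
\begin{equation}\label{all}
\ip{N_j^\perp}\theta\le t:=\frac{C_1K\sqrt{\log n}}\Lambda+2(B+b+1)\quad\mbox{for all }j\in J.
\end{equation}

Write $\theta=g/|g|$, with $g$ standard normal in $V^\perp$, and put $\xi_j=\ip{N_j^\perp}g/(\sigma\sqrt q)$. The matrix with rows $\Pi_VN_j$, $j\in J$, has norm at most $(B+b)\sqrt\nu=o(\sqrt q)$. By (ii), the covariance of $\xi=(\xi_j)_{j\in J}$ lies between $\mathrm{Id}/4$ and $4\,\mathrm{Id}$. So $\xi$ has the law of $Z/2+Y$, where $Z$ is standard normal and $Y$ is an independent centered normal vector with covariance at most $4\,\mathrm{Id}$.

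Except with probability $e^{-q/2}$ we have $|g|\le2\sqrt q$, and then (\ref{all}) implies $\max_j\xi_j\le2t/\sigma$. Except with probability $e^{-\nu/2}$ we have $|Y|^2\le16\nu$, and then $|Y_j|\le6$ for at least $\nu/2$ indices. For each of these indices, $\xi_j\le 2t/\sigma$ requires $Z_j\le4t/\sigma+12$. Choose $\Lambda$ so large that $\Pr(Z_j>4t/\sigma+12)\ge n^{-\delta\kappa/2}$ for large $n$. The conditional probability of (\ref{all}) is then at most
$$
3\exp\big(-\tfrac12\nu n^{-\delta\kappa/2}\big)\le3\exp\big(-\gamma m_1n^{\delta\kappa/2}/\log^2n\big).
$$
At most $(q+1)^{m_1}$ sets satisfy (\ref{cand}), so the sum of these probabilities tends to zero. \fin

\subsection*{Assumption 2 for normal mixtures}

Let $q=K$, and let $X$ be a normal mixture with weights $\alpha_k>0$, distinct means $\mu_k$ and covariances $t^2\Sigma_k$, where the $\Sigma_k$ are fixed and positive definite. Let $d_0=\min_{k\neq l}|\mu_k-\mu_l|$. As $t\to0$ the minimum of $W$ tends to zero. So for small $t$ every minimizer lies, after relabeling, in the convex set $\mathcal U=\{\bc:\max_k|c_k-\mu_k|\le d_0/10\}$. The second derivative of $W$ in a direction $(u_1,\dots,u_K)$ is (Pollard, 1982)
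$$
2\sum_kP(f_\bc=k)|u_k|^2-\sum_{k<l}\frac2{|c_k-c_l|}\int_{\mathcal F_{kl}}\big(\ip{x-c_k}{u_k}-\ip{x-c_l}{u_l}\big)^2\varphi_X(x)\,dx,
$$
where $\varphi_X$ is the density of $X$ and the surface integral is over the face $\mathcal F_{kl}$ between two cells. For $\bc\in\mathcal U$ all faces are at distance at least $d_0/4$ from the means. Hence, uniformly on $\mathcal U$, the integrals tend to zero for bounded directions and $P(f_\bc=k)\to\alpha_k$. For small $t$ the function $W$ is thus strongly convex on $\mathcal U$, which gives Assumption 2.

\section*{References}

\begin{list}{}{\leftmargin.5cm\itemindent-.5cm\itemsep0pt}
\item Bobkov, S.G. and Chistyakov, G.P. (2014), ``Bounds on the maximum of the density for sums of independent random variables''. \textit{Journal of Mathematical Sciences}, \textbf{199}, 100--106.

\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005), ``Theory of classification: a survey of some recent advances''. \textit{ESAIM: Probability and Statistics}, \textbf{9}, 323--375.

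\item Boutsidis, C., Drineas, P. and Mahoney, M.W. (2009), ``Unsupervised feature selection for the $k$-means clustering problem''. In \textit{Advances in Neural Information Processing Systems 22}.

\item Cohen, M.B., Elder, S., Musco, C., Musco, C. and Persu, M. (2015), ``Dimensionality reduction for $k$-means clustering and low rank approximation''. In \textit{Proceedings of STOC 2015}. arXiv:1410.6801.

\item Davidson, K.R. and Szarek, S.J. (2001), ``Local operator theory, random matrices and Banach spaces''. In \textit{Handbook of the Geometry of Banach Spaces}, Vol.\ I, 317--366. North-Holland.

\item Fowlkes, E.B., Gnanadesikan, R. and Kettenring, J.R. (1988), ``Variable selection in clustering''. \textit{Journal of Classification}, \textbf{5}, 205--228.

\item Fraiman, R., Justel, A. and Svarc, M. (2006), ``Selection of variables for cluster analysis and classification rules''. arXiv:math/0610757.

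\item Hartigan, J.A. (1975), \textit{Clustering Algorithms}. Wiley, New York.

\item Jha, S., Muralimohan, R., Athauda Arachchi, P. and Bhattacharjee, A. (2026), ``Cluster-based dimensionality reduction by nonparametric distributional screening''. arXiv:2609.06854.

\item Laurent, B. and Massart, P. (2000), ``Adaptive estimation of a quadratic functional by model selection''. \textit{Annals of Statistics}, \textbf{28}, 1302--1338.

\item Lederman, R.R., Silva-S\'anchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. (2026), ``The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it''. arXiv:2602.09936.

\item Maurer, A. (2016), ``A vector-contraction inequality for Rademacher complexities''. In \textit{Algorithmic Learning Theory}. arXiv:1605.00251.

\item Pollard, D. (1982), ``A central limit theorem for $k$-means clustering''. \textit{Annals of Probability}, \textbf{10}, 919--926.

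\item Silva-S\'anchez, D. and Lederman, R.R. (2025), ``An observation on Lloyd's $k$-means algorithm in high dimensions''. arXiv:2506.14952.

\item Telgarsky, M. and Vattani, A. (2010), ``Hartigan's method: $k$-means clustering without Voronoi''. In \textit{Proceedings of AISTATS 2010}, 820--827.

\item Witten, D.M. and Tibshirani, R. (2010), ``A framework for feature selection in clustering''. \textit{Journal of the American Statistical Association}, \textbf{105}, 713--726.
\end{list}

\end{document}
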